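\documentclass[english]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=red,citecolor=blue}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myalg}{\textsf{\upshape DSplice}}
\newcommand{\Thin}{\textsf{\upshape Thin}}
\allowdisplaybreaks

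\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Splicing Diffusion Paths: Robust Posterior Sampling\\
at a Cost Exponential Only in the Information across Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\setcounter{tocdepth}{2}
\maketitle

\begin{abstract}
A pretrained diffusion model can serve as the prior in many inverse problems, but sampling the resulting posterior is intractable in general. Efficient guarantees rest on log-concavity, on a spectral gap, or on a particular prior or likelihood. They make little use of the way in which the parts of an image depend on one another.

This work bounds the cost of posterior sampling by that dependence. Fix a recursive bipartition of the pixels and the measurements, and suppose that with high probability the pointwise mutual information across each of its cuts is at most $k$. We introduce diffusion splicing (\myalg), a plug-and-play sampler that assembles a diffusion path from pieces. It applies to any prior that is a Gaussian smoothing of a law on the cube, and to any forward model whose likelihood can be evaluated and simulated. It uses $\rme^{6k}$ times polynomially many score evaluations. Its total variation error, averaged over the measurements, is at most the target accuracy plus the $L^2$ score error under the prior. This gives polynomial time for all hierarchical priors with polynomially many hidden states per node of a known tree, under nonlinear pixelwise measurements of polynomial precision. For $d$-pixel images that obey only an area law for Shannon mutual information, and local measurements, the worst-case number of score evaluations at constant accuracy is $\exp(\widetilde\Theta(d^{2/3}))$. The lower bound holds for all algorithms, and also shows that exponential dependence on $k$ is necessary.
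\end{abstract}

\medskip
\noindent\textbf{Keywords:} diffusion models, nonlinear inverse problems, posterior sampling, mutual information, area law

\tableofcontents

\section{Introduction}
\label{sec:intro}

Image reconstruction asks for an image $x^\star\in\RR^d$ given measurements $y=(y_1,\dots,y_m)$ that determine it only in part. A typical model is
\[
y=\mathcal A(x^\star)+\xi ,
\]
with a known operator $\mathcal A$ and noise $\xi$, although quantized and photon-limited sensors call for more general likelihoods. In the Bayesian approach the missing information comes from a prior $p^\star$, and the task is to sample the posterior $p^\star(\cdot\,|\,y)$.

\paragraph{Diffusion priors and the cost of conditioning.}
Score-based diffusion models \citep{ho2020,song2021} are expressive priors, and one would like to reuse a single trained model for every forward model. \citet{xu2024} observed that the unconditional scores sample the posterior of white Gaussian denoising. On this step they built diffusion plug-and-play (\textsf{DPnP}), a consistent Gibbs sampler for general nonlinear forward models. In their non-asymptotic bound, the inverse spectral gap of the chain multiplies both the number of iterations and the errors of the subroutines. This gap can be exponentially small in $d$, and they ask for an end-to-end theory that exploits structure in the prior and the forward model.

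Some structure is necessary. If exponentially hard one-way functions exist, posterior sampling from $m$ linear measurements can take time $2^{\Omega(m)}$ \citep{gupta2024}. In the hard instances, one part of the signal is a scrambled copy of another. Standard image models are different: they can have exponentially many well-separated modes, and yet a region shares much less information with its surroundings than it contains. This suggests the following question.
\begin{center}
{\em If little information crosses the boundary of each region, is posterior sampling\\ tractable from learned scores alone, with no convexity or mixing assumption?}
\end{center}

\subsection{Our contribution}

We answer this question positively and quantify the cost. Throughout, the prior is an arbitrary law on $[-1,1]^d$ smoothed by Gaussian noise of size $\tau\le1$, and errors are in total variation, averaged over $y$.

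\begin{itemize}
\item {\em Posterior sampling by splicing.} Given a binary tree on the pixels and measurements, the {\em information width} $k$ is a high-probability bound on the pointwise mutual information across its cuts. Our sampler \myalg{} needs only the unconditional scores and the ability to evaluate and simulate the likelihood. It makes $\rme^{6k}\operatorname{poly}(d,m,1/\tau,1/\eps)$ score evaluations and has error at most $\esc+4\eps$ (Theorem~\ref{thm:main}). Here $\esc$ is the usual $L^2$ score error under the prior. It enters with coefficient one, and the learned scores need not be smooth or conservative.

\item {\em Polynomial time for hierarchical priors.} Suppose each node of a known tree is separated from the rest of the image by a hidden variable with at most $K$ values. The transition rules may be unknown and may include hard constraints. For nonlinear pixelwise or blockwise measurements of polynomial precision, the cost is polynomial in $d$, $K$, $1/\tau$ and $1/\eps$ (Corollary~\ref{cor:tree}).

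\item {\em The complexity under an area law.} Suppose only that the Shannon information between each dyadic rectangle and its complement is at most a constant times its perimeter. For local measurements and constant accuracy, $\exp(\widetilde O(d^{2/3}))$ score evaluations suffice (Theorem~\ref{thm:area}). Every algorithm needs $\exp(\Omega(d^{2/3}))$ evaluations on some such prior, even with a score error of $\exp(-\Omega(d^{2/3}))$. The same construction shows that $\rme^{\Omega(k)}$ evaluations are needed at width $k$, for $\log d\lesssim k\lesssim d$ (Theorem~\ref{thm:lower}).
\end{itemize}
These are complexity results. The polynomial factors have large degree, the tree is an input, and we make no claim about practical performance.

\subsection{Related works}

\paragraph{Guarantees for diffusion posterior sampling.}
Besides \textsf{DPnP}, asymptotically consistent methods include particle samplers \citep{wu2023,dou2024} and a DDIM-type sampler for linear problems \citep{jiao2026}. Polynomial bounds are known for linear problems under bounded susceptibility \citep{bruna2024}, for globally or locally log-concave priors \citep{xun2025}, for linear and low-rank positive semidefinite quadratic tilts with exact scores \citep{moitra2026}, and for Bernoulli--Gaussian priors \citep{lee2026}. These results allow dense operators, which typically have large width. They do not cover general multimodal hierarchical priors or general nonlinear measurements.

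\paragraph{Inference along a tree.}
The junction tree algorithm costs time exponential in the treewidth of a known graphical model \citep{lauritzen1988}. Theorem~\ref{thm:main} can be read as a black-box counterpart in which information replaces separator size. Cross approximation \citep{oseledets2010} and learning from conditional samples \citep{mahajan2023,liu2025} treat black boxes of low rank by reconstructing them. Small information does not imply low rank, and \myalg{} reconstructs no model. On amenable graphs, \citet{elalaoui2019} use boundary information to show that local estimators are nearly optimal per site in a known model with side information.

\paragraph{Monte Carlo ingredients.}
The closest algorithm to ours is divide-and-conquer sequential Monte Carlo \citep{lindsten2017}, which merges weighted samples along a tree. Samples are reused in a similar way in approximate counting for tree automata \citep{arenas2021}. These methods are supplied with a target at each node, whereas a diffusion model provides no marginal density for a region. We replace it by random surroundings drawn from the model, in the spirit of soft covering \citep{wyner1975}. Our weights are the balance heuristic of \citet{veach1995}; see also sensitivity sampling \citep{langberg2010}. Analyzing a particle system around one planted particle is the idea of conditional sequential Monte Carlo \citep{andrieu2010,andrieu2018}.

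\paragraph{Image models and lower bounds.}
Latent trees are classical image priors \citep{bouman1994,crouse1998} and a common model of compositional data in the theory of diffusions \citep{sclocchi2025}. Finite-alphabet Markov random fields obey an area law for mutual information \citep{wolf2008}, and estimates consistent with such a law have been reported for small natural images \citep{convy2022}. Our lower bound uses a random codebook and a coupling with an uninformative oracle, as \citet{xun2026} do for unconditional sampling.

\subsection{Paper organization and notation}

Section~\ref{sec:score} recalls diffusion models. Section~\ref{sec:algorithm} defines the width and the algorithm, Section~\ref{sec:analysis} states the guarantees, and Section~\ref{sec:discussion} lists open questions. All proofs are in the appendices.

\paragraph{Notation.}
For a density $f$ of a vector $\omega$ and a set $F$ of coordinates, $f(\omega_F)$ is the integral of $f$ over the other coordinates. We write $\Delta_a$ for the point mass at $a$, and $\EE[X;E]$ for $\EE[X\mathbf 1_E]$. Total variation takes values in $[0,1]$ and logarithms are natural. The symbol $\lesssim$ hides an absolute constant.

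\section{Score-based generative models}
\label{sec:score}

\subsection{The forward process and score functions}

\begin{assumption}
\label{ass:prior}
The image is $x^\star=x^\circ+\tau w$, where $x^\circ$ has an arbitrary law $p^\circ$ on $[-1,1]^d$, $w\sim\cN(0,I_d)$ is independent of $x^\circ$, and $0<\tau\le1$. Its density is denoted by $p^\star$.
\end{assumption}

The smoothing corresponds to the early stopping used in total variation analyses of diffusion samplers. We index the diffusion by the signal-to-noise ratio $t$. With $B$ a standard Brownian motion, let
\[
U_t=t\,x^\circ+B_t,\qquad 0\le t\le\tau^{-2}.
\]
Thus $U_t/t$ is $x^\circ$ observed in white noise of variance $1/t$, and we may take $x^\star=\tau^2U_{\tau^{-2}}$. By Tweedie's formula, the denoiser
\[
D_t(u)\defeq\EE[x^\circ\,|\,U_t=u]=\frac ut+\frac1t\,(\nabla\log p_{U_t/t})\Big(\frac ut\Big)
\]
is equivalent to the score, with $D_0=\EE x^\circ$. Fix $T$ steps of length $h=1/(\tau^2T)$ and put $t_j=jh$. We are given measurable estimates $\widehat D_0,\dots,\widehat D_{T-1}$, with error
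\begin{equation}
\label{eq:score}
\esc^2\defeq h\sum_{j=0}^{T-1}\EE\big\|\widehat D_j(U_{t_j})-D_{t_j}(U_{t_j})\big\|^2 .
\end{equation}
This is the excess denoising loss on the training distribution. A {\em score evaluation} is one call to some $\widehat D_j$.

\subsection{The reverse process and its path density}

The learned sampler starts at $u^0=0$, draws $u^{j+1}\sim\cN(u^j+h\widehat D_j(u^j),hI_d)$, and returns $\tau^2u^T$. The density of its output is not available. However, the path $u=(u^1,\dots,u^T)$ has the explicit density
\begin{equation}
\label{eq:path}
q(u)=\prod_{j=0}^{T-1}(2\pi h)^{-d/2}\exp\Big(-\frac{\|u^{j+1}-u^j-h\widehat D_j(u^j)\|^2}{2h}\Big).
\end{equation}
Sampling from $q$, or evaluating it at any path, takes $T$ score evaluations. Let $p(u)$ be the density of the true path $(U_{t_1},\dots,U_{t_T})$. The following bound is standard \citep[cf.][]{benton2024}; a short proof is in Appendix~\ref{app:gen}.

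\begin{lemma}[Generation error]
\label{lem:gen}
Under Assumption~\ref{ass:prior}, $2\,\TV(p,q)\le\esc+\sqrt{hd}$.
\end{lemma}

\section{Posterior sampling via diffusion splicing}
\label{sec:algorithm}

\subsection{Posterior sampling and information width}

\begin{assumption}
\label{ass:L}
Given $x^\star=x$, the measurements have a finite density $\rme^{\cL(x;y)}$ with respect to a product of Lebesgue or counting measures. For every $x$ we can evaluate this density and sample from it.
\end{assumption}

The likelihood may be discontinuous and may vanish. Let $V$ consist of the $d$ pixels and the $m$ measurement indices, and put $n=d+m$. A {\em tree} $\cT$ splits $V$ into two parts, then splits each part, and so on down to singletons. Its nodes are subsets of $V$; fewer than $2n$ differ from the root $V$, and fewer than $n$ are internal. For a node $S$, let $x_S$ and $y_S$ be the pixels and measurements in $S$. Write $p(x,y)=p^\star(x)\rme^{\cL(x;y)}$.

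\begin{definition}[Information width]
\label{def:width}
For a node $S\ne V$, the pointwise mutual information across its cut is
\[
\imath_S\defeq\log\frac{p(x^\star,y)}{p(x^\star_S,y_S)\,p(x^\star_{S^c},y_{S^c})}.
\]
The width $k_\eps$ of $\cT$ is the least $k\ge0$ with $\PP(\max_S\imath_S>k)\le\eps$.
\end{definition}

For comparison, importance sampling from the prior needs about $\exp(I(x^\star;y))$ samples \citep{chatterjee2018}, and $I(x^\star;y)$ is typically of order $m$. The width counts only what crosses one cut at a time.

\paragraph{Goal.} Given $y$, we want an output $\widehat x$ with small error
\[
\mathsf{err}\defeq\EE_y\,\TV\big(\operatorname{law}(\widehat x\,|\,y),\;p^\star(\cdot\,|\,y)\big).
\]

\subsection{Key ingredient: thinning against random surroundings}

We work with paths. Let pixel $v$ carry its whole trajectory $u_v=(u^1_v,\dots,u^T_v)$, and write $\omega=(u,y)$ and $\omega_S=(u_S,y_S)$. The true and learned joint densities are
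\[
p(\omega)=p(u)\,\rme^{\cL(\tau^2u^T;y)},\qquad q(\omega)=q(u)\,\rme^{\cL(\tau^2u^T;y)}.
\]
Given a piece $a$ on $S$ and surroundings $b$ on $S^c$, we can evaluate $q(a,b)$ on the spliced configuration.

At each node $S$ we keep a weighted list of at most $N$ pieces, all of which carry the observed values $y_S$. Pairing the lists of two children gives up to $N^2$ candidates, and we must discard most of them before knowing the rest of the image. To decide, we let the model generate $N$ surroundings, including simulated measurements outside $S$, and let each of them select a candidate that fits it. If the cut carries $k$ nats, one expects about $\rme^k$ surroundings to include one that fits the true piece. Algorithm~\ref{alg:thin} gives the details.

\begin{algorithm}[ht]
\caption{Thinning against random surroundings, $\Thin(\nu,S)$}
\label{alg:thin}
\begin{algorithmic}
\STATE \textbf{Input}: a node $S$ and a finitely supported measure $\nu$ on pieces $a=\omega_S$.
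\STATE \textbf{Surroundings}: draw $N$ independent samples from $q(\omega)$, and let $b_1,\dots,b_N$ be their restrictions to $S^c$.
\STATE \textbf{Normalization}: compute $Z_i=\int q(a,b_i)\,\nu(\rmd a)$, and drop the indices $i$ with $Z_i=0$. Define
\[
\psi(a)=\sum_i\frac{q(a,b_i)}{Z_i}.
\]
\STATE \textbf{Selection}: independently for each $i$, draw $a_i$ from $q(a,b_i)\,\nu(\rmd a)/Z_i$.
\STATE \textbf{Output}: $\mu=\sum_i\Delta_{a_i}/\psi(a_i)$.
\end{algorithmic}
\end{algorithm}

The weights undo the selection. Given $\nu$ and the surroundings, the mean of $\mu$ is the restriction of $\nu$ to $\{\psi>0\}$.

\subsection{Our algorithm: diffusion splicing}

To start the recursion we need a proposal $\rho$ for the trajectory of a single pixel. Draw a scalar from the density $\rho_0(x)\propto\exp(-\operatorname{dist}(x,[-1,1])^2/2\tau^2)$, divide it by $\tau^2$ to get $u_v^T$, and fill in the earlier times by a Brownian bridge from $0$. Computing the normalizing constant shows that
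\begin{equation}
\label{eq:envelope}
\cN(x;x',\tau^2)\le(1+1/\tau)\,\rho_0(x)\le\kappa\rho_0(x)\quad\text{for all }x'\in[-1,1],\qquad\kappa\defeq3/\tau .
\end{equation}

\begin{algorithm}[ht]
\caption{Diffusion Splicing (\myalg)}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: measurements $y$, log-likelihood $\cL$, denoisers $\widehat D_j$, tree $\cT$, list size $N$.
\STATE \textbf{Measurement leaves}: set $\mu_v=\Delta_{y_v}$.
\STATE \textbf{Pixel leaves}: draw $a_1,\dots,a_N$ independently from $\rho$, and set $\mu_v=\sum_i\Delta_{a_i}/(N\rho(a_i))$.
\STATE \textbf{Splicing}: \textbf{for} each internal node $S$ with children $S_1,S_2$, from the bottom up, \textbf{do}
\STATE \qquad set $\nu_S=\mu_{S_1}\otimes\mu_{S_2}$, and if $S\ne V$ set $\mu_S=\Thin(\nu_S,S)$ with fresh randomness.
\STATE \textbf{Output}: draw $(\widehat u,y)$ from the law proportional to $q(\omega)\,\nu_V(\rmd\omega)$, and return $\widehat x=\tau^2\widehat u^T$. If this measure is zero, return $0$.
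\end{algorithmic}
\end{algorithm}

\paragraph{Discussions of \myalg.}
The method is modular: one factor of $q(\omega)$ uses only the scores, and the other only the forward model. It runs no Markov chain on images and involves no training. Each internal node needs at most $N$ samples and $N^3$ evaluations of $q$, so there are at most $2nN^3T$ score evaluations in all. The remaining work, including calls to the likelihood, is polynomial in $n$, $N$ and $T$.

\section{Theoretical analysis}
\label{sec:analysis}

\subsection{Non-asymptotic error analysis}

\begin{theorem}[Cost and robustness of \myalg]
\label{thm:main}
Under Assumptions~\ref{ass:prior} and~\ref{ass:L}, let $\eps\in(0,1)$ and $k\ge k_\eps$, and set
\[
T=\Big\lceil\frac{d}{\tau^2\eps^2}\Big\rceil,\qquad
N=\Big\lceil\frac{12\,\rme^{2k}}{\tau}\Big(\frac{18n}{\eps}\Big)^7\Big\rceil .
\]
Then \myalg{} makes at most $2nN^3T=\rme^{6k}\operatorname{poly}(n,1/\tau,1/\eps)$ score evaluations, and
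\[
\mathsf{err}\le\esc+4\eps .
\]
\end{theorem}

\paragraph{Consistency.} The width is always finite. With exact scores, \myalg{} is therefore consistent for every prior and forward model satisfying the two assumptions, on any tree.

\paragraph{Robustness.} Most spliced paths are far from the training distribution, and \eqref{eq:score} says nothing about the network there. The proof uses only that $q$ integrates to one and is close to $p$ in total variation. This is why $\esc$ is not multiplied by $\rme^k$ or by the running time.

\paragraph{Combining with the denoising sampler.} When a noisy copy of the image is among the observations, the denoising sampler of \citet{xu2024} conditions on it at no extra cost. Only the information left after this conditioning then counts.

\begin{corollary}
\label{cor:pilot}
Suppose we also observe $z=x^\star+\sigma\xi$, with $\sigma>0$ and independent $\xi\sim\cN(0,I_d)$. Start all paths from $t_0z$ at time $t_0=1/(\tau^2+\sigma^2)$, and use $T$ equal steps up to $\tau^{-2}$. With the leaf proposal adapted as in Appendix~\ref{app:main}, Theorem~\ref{thm:main} holds for the posterior $p^\star(\cdot\,|\,y,z)$, where the three densities in $\imath_S$ are conditioned on $z$, and probabilities and errors are also averaged over $z$.
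\end{corollary}

\subsection{Structured priors and local forward models}

\begin{assumption}
\label{ass:local}
The measurements are conditionally independent given $x^\star$. The conditional density of $y_v$ depends only on a set $F_v$ of pixels, its footprint, and is at most $\Gamma w_v(y_v)$ for a fixed probability density $w_v$.
\end{assumption}

We call $\Gamma$ the {\em precision}. Any channel with $\Gamma$ output levels qualifies, so one-bit sensing has $\Gamma=2$. An arbitrary $[-1,1]$-valued function of $x_{F_v}$ in Gaussian noise of size $\sigma\le1$ has $\Gamma=3/\sigma$, by \eqref{eq:envelope}. A measurement $v$ {\em straddles} $S$ if $\{v\}\cup F_v$ meets both $S$ and $S^c$.

\begin{lemma}[Bounding the width]
\label{lem:width}
Under Assumption~\ref{ass:local}, suppose at most $s$ measurements straddle any node. Suppose there are $K\ge1$ and probability densities $\alpha_S,\beta_S$ such that, with probability at least $1-\eps/2$,
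\begin{equation}
\label{eq:dominate}
p^\star(x^\star)\le K\,\alpha_S(x^\star_S)\,\beta_S(x^\star_{S^c})\quad\text{for all nodes }S\ne V .
\end{equation}
Then $k_\eps\le\log K+s\log\Gamma+2\log(8n/\eps)$.
\end{lemma}

In the rest of this section we start from a tree on the pixels. Each measurement is attached as the sibling of a pixel in its footprint, with at most one measurement per pixel, so $n\le2d$.

\begin{corollary}[Hierarchical priors]
\label{cor:tree}
Under Assumptions~\ref{ass:prior}--\ref{ass:local}, suppose that for each node $S$ of the pixel tree, $x^\circ_S$ and $x^\circ_{S^c}$ are conditionally independent given some variable with at most $K$ values. Suppose the footprints are disjoint nodes of that tree. Then \myalg{} attains $\mathsf{err}\le\esc+4\eps$ with $\operatorname{poly}(d,K,\Gamma,1/\tau,1/\eps)$ score evaluations and other operations. The same holds for any $p^\circ$ whose density with respect to such a law is at most $K$.
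\end{corollary}

This covers mixtures of $K$ product laws, hidden Markov models, and grammars with hard production rules on a fixed tree. The measurements may be noisy inpainting, quantized sensing, or noisy clipped block averages. The last sentence allows conditioning on an arbitrary event of probability $1/K$, so the class has no short parametrization. A spectral gap cannot explain the result: already for the uniform law on two constant images and a constant likelihood, the gap of \textsf{DPnP} at a fixed noise level is exponentially small in $d$.

Next let the image be a square whose side $\sqrt d$ is a power of two. The {\em dyadic tree} cuts it into top and bottom halves, cuts each of these into left and right halves, and so on.

\begin{theorem}[Area law]
\label{thm:area}
Under Assumptions~\ref{ass:prior}--\ref{ass:local}, suppose each footprint lies within distance $r\ge1$ of the pixel to which its measurement is attached. Suppose that for some $\gamma\ge1$,
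\begin{equation}
\label{eq:area}
I(x^\star_S;x^\star_{S^c})\le\gamma\sqrt{|S|}\quad\text{for every rectangle $S$ of the dyadic tree.}
\end{equation}
Then \myalg{} attains $\mathsf{err}\le\esc+4\eps$, and the logarithm of its number of score evaluations is
\[
\lesssim(\gamma d/\eps)^{2/3}\log(3/\tau)+r\sqrt d\,\log\Gamma .
\]
\end{theorem}

No Markov property or stationarity is assumed. For constant $\gamma,r,\eps$ and polynomial $\Gamma,1/\tau$, the cost is $\exp(O(d^{2/3}\log d))$.

\subsection{Lower bound}

Since no cut in \eqref{eq:area} carries more than $\gamma\sqrt d$ nats on average, one might expect the exponent $1/2$. Lemma~\ref{lem:width} does give $1/2$ for Markov random fields with finite range and a finite alphabet. Under \eqref{eq:area} alone, the exponent $2/3$ is optimal. The reason is that an image can contain one intricate patch of side $d^{1/3}$ at a random location.

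\begin{theorem}[Lower bound]
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\sqrt d\ge2$ and $\ell$ be powers of two with $C\log d\le\ell^2\le d$, let $\tau=1/\ell$, and let $T$ be arbitrary. There is a forward model satisfying Assumption~\ref{ass:local} with $r=1$ and $\Gamma=3$ for which the following holds. For every randomized algorithm that accesses the prior only through at most $\rme^{c\ell^2}$ adaptive score evaluations, there are a prior satisfying Assumption~\ref{ass:prior} and denoisers with $\esc\le\rme^{-c\ell^2}$ such that $\mathsf{err}\ge1/3$. On the dyadic tree, this instance has $k_\eps\le C(\ell^2+\log(1/\eps))$ for all $\eps\in(0,1)$. If $\ell^3\le d$, it satisfies \eqref{eq:area} with $\gamma=2$.
\end{theorem}

Taking $\ell^2\asymp k$ shows that the exponent in Theorem~\ref{thm:main} is optimal up to a constant factor. Taking $\ell\asymp d^{1/3}$ matches Theorem~\ref{thm:area} up to a factor $\log d$ in the exponent.

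\section{Discussion}
\label{sec:discussion}

We have shown that a learned diffusion prior can be conditioned at a cost exponential only in the information across the cuts of a tree, without amplifying the score error. Several questions remain.
\begin{itemize}
\item {\em Unknown trees.} The best tree may be unknown, or may vary from image to image as a parse tree does. Our analysis uses one given tree.
\item {\em Short-range dependence.} The width counts local correlation along a long boundary. Combining splicing with local moves, such as those of \textsf{DPnP}, might avoid this cost when the posterior has decaying correlations.
\item {\em Sharp exponents.} We have not optimized the constant $6$ or the degree of the polynomial in Theorem~\ref{thm:main}.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:gen}}
\label{app:gen}

\begin{proof}
Let $\mmse(t)=\EE\|x^\circ-D_t(U_t)\|^2$, which is nonincreasing and at most $d$. The process $U$ is Markov, and given $x^\circ$ its increments over the grid are $\cN(hx^\circ,hI_d)$. Hence step $j$ contributes
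\[
\frac h2\,\EE\|x^\circ-\widehat D_j(U_{t_j})\|^2-I(x^\circ;U_{t_{j+1}}\,|\,U_{t_j})
\]
to $\KL(p\,\|\,q)$. The expectation equals $\mmse(t_j)+\EE\|\widehat D_j(U_{t_j})-D_{t_j}(U_{t_j})\|^2$. By the identity $\frac{\rmd}{\rmd t}I(x^\circ;U_t)=\frac12\mmse(t)$ of \citet{guo2005}, the information term is at least $\frac h2\mmse(t_{j+1})$. Summing over $j$ gives $\KL(p\,\|\,q)\le\frac12(\esc^2+hd)$, and Pinsker's inequality finishes the proof.
\end{proof}

\section{Proof of the main theorem}

We prove a statement about an arbitrary pair of densities. In it, $\imath_S=\log\frac{p(\omega)}{p(\omega_S)p(\omega_{S^c})}$.

\begin{proposition}
\label{prop:general}
Let $p$ and $q$ be finite probability densities of $\omega=(u,y)$. Suppose $\rho>0$ and $p(u_v)\le\kappa\rho(u_v)$ for every pixel $v$, with $\kappa\ge1$. Let $k\ge0$, $\eps\in(0,1)$, $\delta=\eps/(18n)$ and $N\ge4\kappa\rme^{2k}\delta^{-7}$. If $y$ is drawn from $p$, the path $\widehat u$ selected by Algorithm~\ref{alg:main} satisfies
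\[
\TV\big(\operatorname{law}(\widehat u,y),\,p\big)\le2\,\PP_p\big(\max_S\imath_S>k\big)+2\,\TV(p,q)+\eps .
\]
\end{proposition}

We will bound the output density at $\omega$ from below by studying a run in which $\omega$ is planted in every list. The bound is good if planting hardly changes the final normalizing constant. The difficulty is that any family of planted pieces can recombine with other pieces, and there are exponentially many such families.

Throughout, set
\[
\theta\defeq\delta^2\rme^{-k},\qquad R_S(\omega_S)\defeq\frac{p(\omega_S)}{p(y_S)}=p(u_S\,|\,y_S).
\]
We discard the $p$-null set on which some $R_S$ is not finite and positive. For fixed $y$ and any $F\subset V$, let $\lambda_F$ be the product of Lebesgue measure in $u_F$ and $\Delta_{y_F}$.

\subsection{The planted run}

Fix $y$, a node $S$, and a piece $a$ on $S$ that carries $y_S$. The {\em run planted at $a$} follows Algorithm~\ref{alg:main} on the subtree of $S$, with these changes at each node $A\ne V$ of that subtree.
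\begin{itemize}
\item At a pixel leaf, the first draw is replaced by $a_A$. Here we write $\psi=N\rho$.
\item At an internal node, after $Z_i$ and $\psi$ are computed, an index $i$ is chosen with probability $q(a_A,b_i)/(Z_i\psi(a_A))$. The $i$th selection is replaced by $a_A$.
\item In both cases, the run {\em dies} instead if $\psi(a_A)<R_A(a_A)/\theta$.
\end{itemize}
Measurement leaves are unchanged. Write $\mu^a_S$ and $\nu^a_S$ for the resulting measures. The event ``alive'' means that the run has not died before producing the measure in question. On this event the measure has an atom at $a$.

\begin{lemma}[Planting]
\label{lem:plant}
For every internal node $S$ and measurable $H\ge0$,
\begin{align}
\EE\int H(a,\nu_S)\,\nu_S(\rmd a)&\ge\int\EE\big[H(a,\nu_S^a);\,\mathrm{alive}\big]\,\lambda_S(\rmd a),
\label{eq:palm}\\
\EE\big[\nu_S^a;\,\mathrm{alive}\big]&\le\sum_{\cF}\Big(\prod_{A\in\cF}\frac{\theta}{R_A(a_A)}\Big)\,\Delta_{a_{\cup\cF}}\otimes\lambda_{S\setminus\cup\cF}.
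\label{eq:mean}
\end{align}
The sum is over all families $\cF$, including the empty one, of pairwise disjoint proper descendants of $S$.
\end{lemma}

\begin{proof}
We prove by induction that both claims also hold for $\mu_S$ at each node $S\neq V$, when $\cF=\{S\}$ is added to the sum.

At a measurement leaf, $\mu_S=\lambda_S$ and both claims are immediate. At a pixel leaf, exchangeability of the $N$ draws gives \eqref{eq:palm}. The unplanted draws have mean measure at most $\lambda_S$, and the planted one has weight at most $\theta/R_S$ if the run is alive. This gives \eqref{eq:mean}.

The runs on the two children of a node are independent. Tonelli's theorem therefore transfers both claims from $\mu_{S_1}$ and $\mu_{S_2}$ to their product $\nu_S$.

It remains to pass through \Thin. Condition on its input $\nu$ and on the surroundings $b=(b_i)$. Let $\mu^{i\leftarrow a}$ be the output with the $i$th selection replaced by $a$. Then
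\[
\EE\Big[\int H(a,\mu)\,\mu(\rmd a)\,\Big|\,\nu,b\Big]
=\int_{\{\psi>0\}}\sum_i\frac{q(a,b_i)}{Z_i\,\psi(a)}\,\EE\big[H(a,\mu^{i\leftarrow a})\,|\,\nu,b\big]\,\nu(\rmd a).
\]
The inner sum is the expectation of $H$ after the planted step. Restrict the integral to $\{\psi\ge R_S/\theta\}$ and average over $b$. The integrand becomes a nonnegative function of $(a,\nu)$, and \eqref{eq:palm} for $\nu_S$ gives \eqref{eq:palm} for $\mu_S$.

Finally, given $\nu$ and $b$, the unplanted selections have mean measure at most
\[
\sum_i\frac{q(\cdot,b_i)}{Z_i\,\psi}\,\mathbf 1_{\{\psi>0\}}\,\nu\le\nu .
\]
Survival at $S$ is determined by $(\nu,b)$, and on survival the planted weight is at most $\theta/R_S$. Hence $\EE[\mu_S^a;\mathrm{alive}]\le(\theta/R_S)\Delta_a+\EE[\nu_S^a;\mathrm{alive}]$, which completes the induction.
\end{proof}

\subsection{Controlling many cuts at once}

A bound on each $\imath_S$ concerns one cut at a time. The next lemma removes a little mass so that the bounds can be multiplied. The argument is the one that extracts a subgraph of large minimum degree from a graph.

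\begin{lemma}[Pruning]
\label{lem:prune}
There is a function $0\le f\le\min(p,q)$ with
\[
\int f\ge1-\PP_p\big(\max_S\imath_S>k\big)-\TV(p,q)-2n\delta
\]
such that $f(\omega)\le\rme^kp(\omega_S)p(\omega_{S^c})$ for all nodes $S\neq V$. Moreover, if $\cF$ is a family of disjoint non-root nodes and $F\subset V$ is disjoint from all of them, then almost everywhere
\begin{equation}
\label{eq:multi}
f(u_{\cup\cF},u_F,y)\le\Big(\prod_{A\in\cF}\frac{\rme^k}{\delta}R_A(\omega_A)\Big)f(u_F,y).
\end{equation}
\end{lemma}

\begin{proof}
Start from $f=\min(p,q)\mathbf 1\{\max_S\imath_S\le k\}$. For each non-root node $S$, let $g_S(u_{S^c},y)=p(y_S)\,p(\omega_{S^c})$, which is a probability density. Visit these nodes cyclically, infinitely often. On visiting $S$, set $f$ to zero at all $\omega$ for which the current marginal satisfies $f(u_{S^c},y)<\delta g_S(u_{S^c},y)$.

For a given $S$, each value of $(u_{S^c},y)$ causes a loss at most once, because $f$ vanishes on its fiber afterwards. All visits to $S$ together therefore remove mass at most $\delta\int g_S=\delta$. Let $f$ now denote the decreasing limit. It has the stated mass. By dominated convergence, $f(u_{S^c},y)\ge\delta g_S(u_{S^c},y)$ for every $S$, almost everywhere on $\{f>0\}$. Consequently, almost everywhere,
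\[
f(\omega)\le\rme^kR_S(\omega_S)\,g_S(u_{S^c},y)\,\mathbf 1_{\{f>0\}}\le\frac{\rme^k}{\delta}R_S(\omega_S)\,f(u_{S^c},y).
\]
The same function $f$ appears on both sides. We may integrate out any pixels outside $S$, which gives \eqref{eq:multi} for $\cF=\{S\}$. Applying this to the members of $\cF$ one after another proves the general case.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Let $f$ be given by Lemma~\ref{lem:prune}. The {\em mass} of a set is the integral of $f$ over it.

\paragraph{Step 1: bounding the effect of recombination.}
For an internal node $S$, with $\cF$ ranging as in Lemma~\ref{lem:plant}, define
\[
\Phi_S(\omega)=\sum_\cF\Big(\prod_{A\in\cF}\frac\theta{R_A(\omega_A)}\Big)q(u_{\cup\cF},u_{S^c},y),
\qquad
Y_S(\omega)=\sum_\cF\delta^{|\cF|}\,\frac{q(u_{\cup\cF},u_{S^c},y)}{f(u_{\cup\cF},u_{S^c},y)} .
\]
By \eqref{eq:mean}, for a piece $a$ on $S$ and any surroundings $b$,
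\begin{equation}
\label{eq:Zmean}
\EE\Big[\int q(a',b)\,\nu_S^a(\rmd a');\,\mathrm{alive}\Big]\le\Phi_S(a,b).
\end{equation}
Each ratio in $Y_S$ has integral at most $1$ against $f$. Using also \eqref{eq:multi} and $\theta\rme^k/\delta=\delta$, we get
\begin{equation}
\label{eq:Phi}
\Phi_S\le f(u_{S^c},y)\,Y_S\quad\text{a.e.\ on }\{f>0\},\qquad
\int fY_S\le(1+\delta)^{2n}\le\rme^{2n\delta}\le2 .
\end{equation}

\paragraph{Step 2: typical pieces have many useful surroundings.}
Let $S\ne V$ be internal. Call $\omega$ {\em $S$-good} if $f(\omega)>0$, the first inequality in \eqref{eq:Phi} holds, and
\[
Y_S(\omega)\le\frac2\delta,\qquad
f(\omega)\ge\delta R_S(\omega_S)f(u_{S^c},y),\qquad
q(\omega_{S^c})\ge\delta\,p(\omega_{S^c}).
\]
Each of these three conditions fails on mass at most $\delta$. For the first, use Markov's inequality. For the second, use $\int R_S(\omega_S)f(u_{S^c},y)\,\rmd\omega\le1$. For the third, use $f\le q$. Define
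\[
B_S(a)=\Big\{b:\ q(a,b)>0,\ \ \Phi_S(a,b)\le\frac{2\,q(a,b)}{\delta^2R_S(a)}\Big\},
\qquad\pi_S(a)=\int_{B_S(a)}q(b)\,\rmd b .
\]
If $(a,b)$ is $S$-good, the first two conditions and $f\le q$ give $b\in B_S(a)$. The third gives $f(a,b)\le(\rme^k/\delta)\,p(a)\,q(b)$. Hence the $S$-good points with $\pi_S(a)<\theta$ have mass at most $(\rme^k/\delta)\theta=\delta$.

Let $G$ be the set of $\omega$ with $f(\omega)>0$ and $\pi_S(\omega_S)\ge\theta$ for all internal $S\ne V$. We have lost mass at most $4\delta$ per node, so
\begin{equation}
\label{eq:mass}
\int_Gf\ge1-\PP_p\big(\max_S\imath_S>k\big)-\TV(p,q)-6n\delta .
\end{equation}

\paragraph{Step 3: the planted run survives.}
Fix $\omega\in G$ and plant it. The run cannot die at a pixel leaf, since $N\rho(u_v)\ge Np(u_v)/\kappa\ge R_{\{v\}}/\theta$.

Consider an internal node $S\neq V$, and put $a=\omega_S$. Let $J=\{i:b_i\in B_S(a)\}$. Its size is binomial with mean at least $N\theta$, so Chebyshev's inequality gives
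\[
\PP(|J|<N\theta/2)\le\frac4{N\theta}\le\delta .
\]
The surroundings are independent of the run below $S$. By \eqref{eq:Zmean} and the definition of $B_S(a)$,
\[
\EE\Big[\sum_{i\in J}\frac{Z_i}{q(a,b_i)};\ \text{alive below }S\ \Big|\ b_1,\dots,b_N\Big]\le\frac{2|J|}{\delta^2R_S(a)} .
\]
By Markov's inequality, the probability that the run is alive below $S$ and this sum exceeds $2|J|/(\delta^3R_S(a))$ is at most $\delta$.

Suppose the run is alive below $S$ and neither exceptional event occurs. Then $Z_i>0$ for $i\in J$, because $\nu_S^a$ has an atom at $a$. The Cauchy--Schwarz inequality gives
\[
\psi(a)\ge\sum_{i\in J}\frac{q(a,b_i)}{Z_i}
\ge\frac{|J|^2}{\sum_{i\in J}Z_i/q(a,b_i)}
\ge\frac{N\theta\delta^3}{4}R_S(a)\ge\frac{R_S(a)}\theta ,
\]
where the last step uses $N\ge4\rme^{2k}\delta^{-7}=4/(\theta^2\delta^3)$. Thus the run survives at $S$. A union bound over the internal nodes shows that it reaches the root alive with probability at least $1-2n\delta$.

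\paragraph{Step 4: bounding the output density from below.}
For a measurable set $E$ of paths, apply \eqref{eq:palm} at the root with $H(\omega,\nu)=\mathbf 1_E(u)\,q(\omega)/\int q\,\rmd\nu$, where $0/0=0$. The left side is at most $\PP(\widehat u\in E\,|\,y)$. So the law of $\widehat u$ given $y$ dominates the density
\[
q(\omega)\,\EE[1/Z;\,\mathrm{alive}],\qquad Z=\int q\,\rmd\nu_V^\omega .
\]
For almost every $\omega\in G$, the Cauchy--Schwarz inequality, Step 3, \eqref{eq:Zmean} and \eqref{eq:Phi} give
\[
\EE[1/Z;\,\mathrm{alive}]\ge\frac{\PP(\mathrm{alive})^2}{\EE[Z;\,\mathrm{alive}]}\ge\frac{(1-2n\delta)^2}{f(y)\,Y_V(\omega)} .
\]
Multiply by $p(y)\ge f(y)$ and use $q\ge f$. The joint law of $(\widehat u,y)$ then dominates the density
\[
g=(1-2n\delta)^2\,\mathbf 1_G\,f/Y_V .
\]
The empty family contributes $q(y)/f(y)\ge1$ to $Y_V$, so $g\le f\le p$ as well. The total variation distance is therefore at most $1-\int g$. By the Cauchy--Schwarz inequality and \eqref{eq:Phi},
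\[
\int g\ge(1-2n\delta)^2\,\rme^{-2n\delta}\Big(\int_Gf\Big)^2\ge1-6n\delta-2\Big(1-\int_Gf\Big).
\]
Inserting \eqref{eq:mass} and $18n\delta=\eps$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:pilot}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under $p$, given $x^\star$, the pixel trajectories are independent Brownian bridges and are independent of $y$. The bridge densities cancel in $\imath_S$, so the value of $\imath_S$ for paths equals its value in Definition~\ref{def:width}. By the same fact and \eqref{eq:envelope}, $p(u_v)\le\kappa\rho(u_v)$ with $\kappa=3/\tau$.

The joint laws $p$ and $q$ share the conditional law of $y$ given $u$. Lemma~\ref{lem:gen} and $hd\le\eps^2$ thus give $2\,\TV(p,q)\le\esc+\eps$. Proposition~\ref{prop:general} bounds the distance between the laws of $(\widehat u,y)$ and $(u,y)$ by $\esc+4\eps$. Keeping only the endpoint of the path does not increase this distance, and the result equals $\mathsf{err}$ because the two laws of $y$ agree.
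\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pilot}]
The triple $(x^\circ,x^\star,z)$ has the law of $(x^\circ,\tau^2U_{\tau^{-2}},U_{t_0}/t_0)$. Given $z$, the process $U_{t_0+t}-U_{t_0}$ is of the form in Section~\ref{sec:score}. Its prior is the law of $x^\circ$ given $z$, its denoiser is $D_{t_0+t}(t_0z+\cdot)$, and its horizon is $(\tau')^{-2}=\tau^{-2}-t_0$, so that $\tau'\ge\tau$. The image $x^\star$ is a pixelwise affine function of its endpoint.

Build $\rho$ for these increments with $\tau'$ in place of $\tau$. The constant in \eqref{eq:envelope} is then $1+1/\tau'\le3/\tau$. Apply Proposition~\ref{prop:general} and Lemma~\ref{lem:gen}, whose proof does not use $\tau\le1$, conditionally on $z$. Then average over $z$, using Jensen's inequality for the score error.
\end{proof}

\section{Proofs for structured priors}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Fix $S$, and bound the likelihood of each straddling measurement by $\Gamma w_v$. Every other likelihood factor involves only one side of the cut. On the event \eqref{eq:dominate} we get
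\[
p(x^\star,y)\le K\Gamma^s\,\widetilde\alpha(x_S^\star,y_S)\,\widetilde\beta(x^\star_{S^c},y_{S^c})
\]
for probability densities $\widetilde\alpha$ and $\widetilde\beta$. The ratio of $\widetilde\alpha(x_S^\star,y_S)$ to $p(x^\star_S,y_S)$ has mean at most $1$, so it exceeds $8n/\eps$ with probability at most $\eps/(8n)$. The same holds for $\widetilde\beta$. A union bound over fewer than $4n$ events completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
The hidden variable $\chi$ of node $S$ also separates $x^\star_S$ from $x^\star_{S^c}$. Hence
\[
p^\star(x)=p^\star(x_S)\sum_\chi\PP(\chi\,|\,x_S)\,p^\star(x_{S^c}\,|\,\chi)
\le p^\star(x_S)\sum_\chi p^\star(x_{S^c}\,|\,\chi),
\]
which gives \eqref{eq:dominate} with probability one. Reweighting $p^\circ$ by a density bounded by $K$ replaces $K$ by $K^2$. Two nodes of a tree are nested or disjoint, so a measurement straddles only nodes inside its own footprint, including its own leaf. The footprints are disjoint, so $s\le1$. Apply Lemma~\ref{lem:width} and Theorem~\ref{thm:main}.
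\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Let $v_0=(14\gamma d/\eps)^{2/3}$. We verify \eqref{eq:dominate} with $K=\kappa^{v_0}\ge\rme^{v_0}$.

If $S$ has at most $v_0$ pixels, then \eqref{eq:envelope} gives $p^\star(x)\le K\prod_{v\in S}\rho_0(x_v)\;p^\star(x_{S^c})$ for all $x$, with the product over the pixels of $S$.

If $S$ is a rectangle with $v>v_0$ pixels, take $\alpha_S$ and $\beta_S$ to be the marginals of $p^\star$. Let $X$ be the pointwise mutual information between $x^\star_S$ and $x^\star_{S^c}$. Since $\PP(X<-t)\le\rme^{-t}$, its negative part has mean at most $1$. By \eqref{eq:area} and Markov's inequality,
\[
\PP(X>v_0)\le\frac{\gamma\sqrt v+1}{v_0}\le\frac{2\gamma\sqrt v}{v_0}.
\]
There are $d/v$ rectangles of size $v$, and $v$ is a power of two. The total failure probability is at most
\[
\frac{2\gamma d}{v_0}\sum_{v>v_0}v^{-1/2}\le\frac{7\gamma d}{v_0^{3/2}}=\frac\eps2 .
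\]
A straddling measurement is attached within distance $r$ of the boundary of $S$, so $s\lesssim r\sqrt d$. Apply Lemma~\ref{lem:width} and Theorem~\ref{thm:main}. The logarithms of the polynomial factors are absorbed in $v_0\log\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We call a quantity {\em negligible} if it is at most $O(d^4\rme^{-c'\ell^2})$ for an absolute $c'>0$. Taking $C$ large makes the sum of all negligible terms below as small as we wish.

\paragraph{Step 1: the instance.}
Tile the image by $d/\ell^2$ dyadic squares of side $\ell$, called blocks. Each block consists of $L=\ell^2/2$ horizontal dominoes. Let $M=2^{L/2}$. For each block $B$, draw independent uniform codewords $c_{B,1},\dots,c_{B,M}\in\{\pm1\}^B$.

To generate $x^\circ$, choose a block $B$ uniformly and set $x^\circ=0$ outside it. With probability $1/2$, put $J=0$ and fill $B$ with independent uniform signs. Otherwise choose $J$ uniformly in $\{1,\dots,M\}$ and fill $B$ with $c_{B,J}$. Let $\rd$ round each entry to the nearest element of $\{-1,0,1\}$. For each domino $\{v,v'\}$ of the image, the measurement is $\rd(x^\star_v)\,\rd(x^\star_{v'})$.

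Let $\zeta=M^{-1/4}$, and let $[u]$ be the rounding of $u$ to $\zeta\mathbb Z^d$. The denoisers are
\[
\widehat D_j(u)=D_{t_j}([u])+\zeta\,\xi_{j,[u]},
\]
with independent standard Gaussian vectors $\xi_{j,[u]}$ that are drawn once and for all. The Jacobian of $D_t$ is a conditional covariance of $x^\circ$, so $D_t$ is $d$-Lipschitz. Hence $\EE\,\esc^2\le2\ell^2d^3\zeta^2$. For small $c$, the probability that $\esc>\rme^{-c\ell^2}$ is negligible.

\paragraph{Step 2: width and area law.}
The variable $x^\circ$ takes at most $d\,2^{\ell^2}$ values and separates every cut, and dominoes are nodes of the dyadic tree. The proof of Corollary~\ref{cor:tree} gives the stated bound on $k_\eps$.

A dyadic rectangle $S$ is either a union of blocks or lies inside one block. In the first case the indicator of $B\subset S$ separates the cut, so the information is at most $\log2$. In the second case the information is at most
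\[
H(x^\circ_S)\le\Big(1+\frac{\ell^2}{d}|S|\Big)\log2\le\Big(1+\frac{\ell^3}d\sqrt{|S|}\Big)\log2 .
\]
So \eqref{eq:area} holds with $\gamma=2$ when $\ell^3\le d$, for every codebook.

\paragraph{Step 3: the posterior finds the codeword.}
We have $\rd(x^\star)=x^\circ$ except with the negligible probability $2d\rme^{-\ell^2/8}$. For every codebook, the law of $(\rd(x^\star),y)$ is thus negligibly far from that of $(x^\circ,y^\circ)$, where $y^\circ$ lists the domino products of $x^\circ$. The corresponding posteriors differ on average by at most twice that distance. In this step and the next we may therefore use $y^\circ$ as the measurement.

The measurement reveals $B$. Suppose $J\ge1$, and let $X$ be the number of other codewords of $B$ with the same domino products. The posterior probability of the true label $J$ is $1/(1+X+M2^{-L})$, and $\EE X\le M2^{-L}=2^{-L/2}$. Hence an exact posterior sample $x'$ satisfies $\PP(J\ge1,\ \rd(x')=x^\circ)\ge1/2$ up to a negligible error.

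\paragraph{Step 4: the algorithm does not.}
Condition on $B$, on $J\ge1$, on $y^\circ$, and on all codewords except $c^*=c_{B,J}$. Then $c^*$ is uniform over $2^L$ patterns. Its dominoes are independent, and each single entry is a uniform sign.

Let $D'_t$ be the denoiser of the prior with the component $(B,J)$ removed. At a query $(t,u)$, the posterior weight of this component divided by that of the component $(B,0)$ is
\[
\Lambda(u)=\frac1M\prod_{v\in B}(1+c^*_v\tanh u_v).
\]
Therefore $\|D_t(u)-D'_t(u)\|\le2\sqrt d\,\min(1,\Lambda(u))\le2\sqrt{d\,\Lambda(u)}$. For each domino, the Cauchy--Schwarz inequality gives
\[
\EE\sqrt{(1+c^*_v\tanh u_v)(1+c^*_{v'}\tanh u_{v'})}\le1 .
\]
So $\EE\sqrt{\Lambda(u)}\le M^{-1/2}$ for every fixed $u$.

Consider a second run of the algorithm in which $D'$ replaces $D$. This run is independent of $c^*$. We may assume that no pair $(j,[u])$ is queried twice, so each answer carries fresh Gaussian noise. Use the same internal randomness in both runs, and couple their answers maximally for as long as the runs agree. A query $u$ separates them with probability at most $\|D_t([u])-D'_t([u])\|/\zeta$. Summing over the queries of the second run, the two runs differ with probability at most
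\[
\rme^{c\ell^2}\cdot2\sqrt d\,M^{-1/2}/\zeta=2\sqrt d\,\rme^{c\ell^2}\,2^{-\ell^2/16},
\]
which is negligible for small $c$. The rounded output of the second run equals $c^*$ on $B$ with probability at most $2^{-L}$. Thus $\PP(J\ge1,\ \rd(\widehat x)=x^\circ)$ is negligible.

\paragraph{Step 5: conclusion.}
Given the codebook, the denoisers and $y$, both $\widehat x$ and $x'$ are independent of $(J,x^\circ)$. The difference between the probabilities in Steps 3 and 4 is therefore at most the mean of $\mathsf{err}$ over the random instance. This mean is at least $1/2$ up to a negligible error. Together with Step 1, this shows that some instance has both $\mathsf{err}\ge1/3$ and $\esc\le\rme^{-c\ell^2}$.
\end{proof}

\end{document}
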